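# Sharp Lower Bounds on the Mixing of Metropolis-Adjusted Langevin Algorithm under Moment Bounds on the Hessian Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gatmiry bound the warm-start mixing time of the Metropolis-Adjusted Langevin algorithm (MALA) by $\tilde O((L\Upsilon)^{1/2}/\psi^2)$. Here $\psi$ is the Cheeger coefficient of the target, and $L$ and $\Upsilon$ are uniform bounds on the operator norm and the trace of the Hessian. We determine how far the uniform trace bound can be relaxed. For every $p\in[1,\infty]$, we find the minimax mixing time of MALA, up to logarithmic factors, when $\Upsilon$ bounds only the $L^p$ norm of the trace under the target. For log-concave targets, a bound on the mean already gives the Chen–Gatmiry rate. Without log-concavity, no fixed moment does. If $\Upsilon$ bounds the mean and $\Upsilon\le L^2/\psi^2$, the minimax mixing time at constant accuracy is the $4/3$ power of their rate. In general, recovering their rate takes moments of order $\Upsilon/L$.

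## 1 Introduction

This paper asks whether the mixing time of MALA is governed by the largest value of the Hessian trace or by its typical value. For a target $\mu\propto e^{-f}$, Chen and Gatmiry [CG23] give the warm-start bound $\tilde O((L\Upsilon)^{1/2}/\psi^2)$ with $\Upsilon=\sup_x\operatorname{trace}\nabla^2f(x)$. Their proof integrates against $\mu$ and discards a set of small probability, so one expects that an average could replace the supremum. The mean of the trace is a natural candidate, since it equals the Fisher information $\mathbb E_\mu|\nabla f|^2$. Trace-type quantities also control unadjusted Langevin algorithms [FMZ22, DK26, XZ26].

Existing lower bounds do not answer the question. Chewi et al. [CLA+21] and Wu, Schmidler and Chen [WSC22] show that the factor $d^{1/2}$ is necessary from a warm start, which matches [CG23] when $\Upsilon=Ld$. Lee, Shen and Tian [LST21] and Qin [Qin26] obtain larger bounds for exponentially warm starts and for the inverse spectral gap. All these examples are strongly log-concave. We show that, from a polynomially warm start, no log-concave example can separate the supremum from the mean by more than logarithmic factors.

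We construct non-log-concave examples that do, and we prove that they are the worst possible. Put $r=\Upsilon/L$ and $\kappa=L/\psi^2$. For $r\le\kappa$, and for constant warmness and accuracy, our results give the following minimax mixing times up to logarithmic factors.

| What $\Upsilon$ bounds | Mixing time |
|---|---|
| supremum of the trace | $\kappa\, r^{1/2}$ |
| $L^p(\mu)$ norm of the trace, $p<\infty$ fixed | $\kappa^{1+\frac1{2p+1}}\,r^{1-\frac1{2p+1}}$ |
| mean of the trace | $\kappa^{4/3}r^{2/3}$ |
| mean of the trace, $\mu$ log-concave | at most $\kappa\, r^{1/2}$ |

As $p$ grows, the exponent of $r$ in the second row tends to $1$, although it equals $1/2$ at $p=\infty$. Our theorems are uniform in $p$ and describe this transition, together with the dependence on warmness and accuracy. They concern MALA with an arbitrary fixed step-size. Other algorithms can have much weaker dimension dependence [GYH+26].

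## 2 Preliminaries

The letters $c$ and $C$ denote positive universal constants. We write $|\cdot|$ for the Euclidean norm, $\Delta f=\operatorname{trace}\nabla^2f$, and $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$. For a function on $\mathbb R^d$, the expectation is under $\mu$.

### 2.1 Markov chain basics

**Flow and conductance.** For a $\mu$-reversible kernel $\mathcal T$, the flow out of a set $A$ is $Q(A,A^c)=\int_A\mathcal T_x(A^c)\,\mu(dx)$. We always run the lazy chain, which holds with probability $1/2$ and otherwise applies $\mathcal T$. For $0<v<1/2$, its $v$-conductance is
$$\Phi_v=\inf_{v<\mu(A)\le1/2}\frac{Q(A,A^c)}{2(\mu(A)-v)}.$$

**Warm start and mixing time.** An initial law $\mu_0$ is $M$-warm if $\mu_0\le M\mu$. The mixing time $\tau_{\rm mix}=\tau_{\rm mix}(\epsilon,\mu_0,\mu)$ is the first iteration at which the lazy chain started from $\mu_0$ is within total variation distance $\epsilon$ of $\mu$.

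### 2.2 MALA basics

With step-size $h$, MALA draws a proposal from $\mathcal P_x=\mathcal N(x-h\nabla f(x),2h\mathbb I_d)$ and applies the Metropolis–Hastings filter. If $\mathcal P(x,y)$ is the proposal density, then
$$Q(A,A^c)=\iint_{A\times A^c}\min\{\mu(x)\mathcal P(x,y),\ \mu(y)\mathcal P(y,x)\}\,dx\,dy. \tag{1}$$
We write $(X_t)$ for the stationary Langevin diffusion
$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\mu .$$
Its law is invariant under time reversal.

### 2.3 Assumptions on the target density

For $p\in[1,\infty]$, the class $\mathcal F_p(L,\Upsilon,\psi)$ consists of the densities $\mu\propto e^{-f}$, in any dimension and with $f\in C^2$, that satisfy three conditions.

- **Smoothness.** $-L\mathbb I_d\preceq\nabla^2f\preceq L\mathbb I_d$ everywhere.
- **Trace moment.** $\|(\Delta f)_+\|_p\le\Upsilon$.
- **Cheeger isoperimetry.** $\mu(S_3)\ge\psi\operatorname{dist}(S_1,S_2)\,\mu(S_1)\mu(S_2)$ for every measurable partition $(S_1,S_2,S_3)$ of $\mathbb R^d$.

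The classes shrink as $p$ grows, and $\mathcal F_\infty$ is the class described in the abstract of [CG23].

By Cheeger's inequality, these targets satisfy a Poincaré inequality with constant $16/\psi^2$. A Poincaré inequality with constant $C_P$ implies $\|\varphi-\mathbb E\varphi\|_k\le Ck\sqrt{C_P}$ for every $1$-Lipschitz $\varphi$ [GM83]. In particular all moments of $\mu$ are finite, which justifies our integrations by parts.

A dilation of space multiplies $L$, $\Upsilon$, $\psi^2$ and $1/h$ by a common factor and preserves the mixing time. We may therefore give $L$ any convenient value.

## 3 Main results

Throughout, $M\ge2$, $0<\epsilon\le1/64$, and
$$r=\frac\Upsilon L\ge1,\qquad\kappa=\frac L{\psi^2}\ge1,\qquad s=\frac\epsilon M,\qquad\ell=\log\frac{r\kappa}s .$$
Define $\Lambda_\infty=\sqrt r$, and for $p<\infty$ define
$$\Gamma_p=r\Big(\frac{\kappa}{rs^2}\Big)^{\frac1{2p+1}},\qquad \Lambda_p=\min\Big\{\sqrt{r\kappa},\ \max\Big\{\sqrt r,\ \frac{\Gamma_p}{\sqrt p}\Big\}\Big\}.$$

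**Theorem 1.** *Let $p\in[1,\infty]$ and $\kappa\ge C$. There are a target $\mu\in\mathcal F_p(L,\Upsilon,\psi)$, which moreover satisfies $\|\Delta f\|_p\le\Upsilon$, and an $M$-warm $\mu_0$ such that, for every step-size $h>0$,*
$$\tau_{\rm mix}(\epsilon,\mu_0,\mu)\ge c\,\ell^{-3}\,\kappa\Lambda_p .$$
*For the same target and start, $\tau_{\rm mix}\ge\exp(c\,Lh\Lambda_p/\ell^2)$ whenever $C\ell^3/\Lambda_p\le Lh\le1$.*

**Theorem 2.** *There is a universal constant $K$ with the following property. Let $p\in[1,\infty]$ and $\mu\in\mathcal F_p(L,\Upsilon,\psi)$. Take $\Lambda=\Lambda_p$; if $\mu$ is log-concave, one may instead take $\Lambda=\sqrt r$. Put $q=\lceil K\ell\rceil$ and $h=1/(q^7L\Lambda)$. Then, for every $M$-warm $\mu_0$,*
$$\tau_{\rm mix}(\epsilon,\mu_0,\mu)\le C\,\ell^{8}\,\kappa\Lambda .$$

Thus the minimax mixing time over $\mathcal F_p$ is $\kappa\Lambda_p$ up to powers of $\ell$, which we have not optimized. The Chen–Gatmiry rate is $\kappa\sqrt r$. For $p=1$, the proof of Theorem 2 uses the trace condition only through $\mathbb E|\nabla f|^2\le\Upsilon$. Both theorems therefore also hold for the class defined by the Fisher information.

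Two examples show the size of the effect. First take $\Upsilon\asymp L$, the regime that [CG23] use to illustrate their improvement from $\kappa^{3/2}$ to $\kappa$. If only the mean trace is of order $L$, the minimax mixing time is $\kappa^{4/3}$ at constant accuracy. It grows polynomially in $M/\epsilon$, and it is back to $\kappa^{3/2}$ once $s\le\kappa^{-1/4}$.

Next take $\kappa=r$ and constant $s$. Then $\Lambda_p\asymp r/\sqrt p$ for $1\le p\le r$, so the Chen–Gatmiry rate needs $p$ of order $r$, up to logarithms. For $p=\sqrt r$, Markov's inequality shows that our target satisfies $|\Delta f|\le e\Upsilon$ outside a set of probability $e^{-\sqrt r}$. Even so, every step-size loses a factor $\tilde\Omega(r^{1/4})$, and the step-size $(L\Upsilon)^{-1/2}$ needs $\exp(\tilde\Omega(r^{1/4}))$ iterations.

The case $p=\infty$ of Theorem 2 is the statement of [CG23] with more logarithms. Their proof takes square roots of Hessian quadratic forms and bounds $\operatorname{trace}(\nabla^2f(x)\nabla^2f(y))$ by $L\Upsilon$. These steps use positive semidefiniteness, so we do not rely on their theorem. Our argument covers indefinite Hessians.

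### 3.1 The lower bound

Let $\sigma\ge1$, and let $\lambda\ge4$ and $m\ge1$ be integers. Put $n=\lambda^2$ and $\omega=\sqrt\lambda$. Let $H(t)=(1+e^{-t/\sigma})^{-1}$ be the logistic distribution function. Its density $\rho=H(1-H)/\sigma$ is even. Define $u_0$ by $1-H(u_0)=16s$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. With $\gamma$ the standard Gaussian density, define a target on $\mathbb R\times\mathbb R^n\times\mathbb R^m$ by
$$\mu(u,x,y)=\rho(u)\prod_{i=1}^n\rho(x_i)\big(1+a(u)\sin\omega x_i\big)\prod_{j=1}^m\gamma(y_j),\qquad a(u)=\frac1\lambda\,\chi\Big(\frac{u-u_0}{\omega}\Big). \tag{2}$$
Since $\rho$ is even, this is a probability density and $u$ has marginal density $\rho$. Let $S=\{u>u_0\}$ and
$$\mu_0=(1-8\epsilon)\mu+8\epsilon\,\mu(\cdot\mid S).$$
The warmness of $\mu_0$ is at most $1+M/2\le M$.

Sinusoidal perturbations were used against MALA in [CLA+21], and [WSC22] combined them with a slow coordinate. In (2), the oscillating curvature has mean close to zero, and it is confined to the wall
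$$\mathcal W=\{|u-u_0|\le2\omega\}.$$
Inside the wall, the trace is a sum of $\lambda^2$ terms of random sign, so it is typically only of order $\lambda$. Rejections do not benefit from this cancellation. The wall may have small probability, but the chain must cross it in order to mix.

**Lemma 1.** *There are universal constants $C_0\ge1\ge c_1>0$ such that the target (2) has the following properties.*

*(a) $\|\nabla^2f\|_{\rm op}\le C_0$ everywhere.*

*(b) Cheeger isoperimetry holds with coefficient $c_1/\sigma$.*

*(c) $\|\Delta f\|_p\le C_0(m+\lambda^2/\sigma^2+\Theta_p)$, where $\Theta_p=\min\{\lambda^2,\ \mu(\mathcal W)^{1/p}\sqrt p\,\lambda\}$ and $\Theta_\infty=\lambda^2$.*

*(d) If $\lambda\le\sigma^2$, then $\mu(\mathcal W)\le C_0\,s\sqrt\lambda/\sigma$.*

**Lemma 2.** *There are universal constants $c_0,h_0\in(0,1)$ such that, for the target (2) and the start $\mu_0$:*

*(a) $\tau_{\rm mix}\ge c_0\sigma^2/h$ if $h\le h_0$;*

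*(b) $\tau_{\rm mix}\ge s\,e^{c_0h\lambda}$ if $\lambda^{-1}\log(24\lambda)\le h\le h_0$;*

*(c) $\tau_{\rm mix}\ge s\,e^{c_0m}$ if $h\ge h_0$.*

Both lemmas are proved in Section 4.

*Proof of Theorem 1.* Choose units in which $L=C_1\max\{1,\ell/r\}$, where $C_1\ge\max\{C_0,1/h_0\}$ is a large constant. Then $\Upsilon=C_1\max\{r,\ell\}$ and $L\le C_1\ell$. Set
$$\sigma=\frac{c_1}\psi,\qquad m=\Big\lceil\frac{2\ell}{c_0}\Big\rceil,\qquad\lambda=\max\Big\{4,\ \Big\lfloor\frac{c_1\Lambda_p}{2\sqrt{C_0\ell}}\Big\rfloor\Big\},$$
so that $\sigma^2=c_1^2\kappa/L$. Assume $\kappa\ge2C_1/c_1^2$.

If $\sigma<1$, then $r\kappa\le C\ell$, so $\kappa\Lambda_p\le C\ell^{3/2}$. The second claim is then vacuous, and the first only requires $\tau_{\rm mix}\ge1$. The target $\mathcal N(0,1/L)$, started from its positive half, suffices. From now on $\sigma\ge1$.

**The target belongs to the class.** By Lemma 1, it is enough to bound each of $m$, $\lambda^2/\sigma^2$ and $\Theta_p$ by $\Upsilon/(4C_0)$. For large $C_1$, this is clear for $m$, and it is clear for all three terms if $\lambda=4$. Otherwise $\lambda\le\Lambda_p$, and the inequality $\Lambda_p^2\le r\kappa$ gives
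$$\frac{\lambda^2}{\sigma^2}\le\frac{\Upsilon}{4C_0\ell}. \tag{3}$$
If $\Lambda_p=\sqrt r$, then $\Theta_p\le\lambda^2\le r$. If not, then $p<\infty$ and $\lambda\le\Gamma_p/\sqrt p$, and one of three cases occurs.

- If $p\ge\ell$, then $\Gamma_p\le er$, because $\kappa/(rs^2)\le e^{2\ell}$. Hence $\Theta_p\le er$.
- If $p<\ell$ and $\lambda>\sigma^2$, then $\Theta_p\le\sqrt\ell\,\lambda^2/\sigma^2\le\Upsilon/(4C_0)$ by (3).
- If $p<\ell$ and $\lambda\le\sigma^2$, then Lemma 1(d) and the identity $\Gamma_p^{2p+1}=r^{2p}\kappa/s^2$ give
$$\Theta_p\le C\sqrt L\,\Big(\frac{s^2\Gamma_p}\kappa\Big)^{\frac1{2p}}\Gamma_p=C\sqrt L\,r\le\frac{C\Upsilon}{\sqrt{C_1}},$$
where $C$ does not depend on $C_1$.

Since $r\le\Upsilon/C_1$, the required bound holds in every case once $C_1$ is large.

**Every step-size is slow.** Let $h_*=C_2\ell/\lambda$, with $C_2\ge2/c_0$ large enough that $C_2\ell\ge\log(24\lambda)$. Such a constant exists because $\lambda\le4e^\ell$. Note also that $\lambda\ge c\Lambda_p/\sqrt\ell$.

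For $h\le\min\{h_*,h_0\}$, Lemma 2(a) gives
$$\tau_{\rm mix}\ge c\,\sigma^2\lambda/\ell\ge c\,\kappa\Lambda_p/\ell^{5/2}.$$
For every other $h$, Lemma 2(b) or 2(c) gives $\tau_{\rm mix}\ge se^{2\ell}\ge\kappa\Lambda_p$.

Finally, $h\lambda\ge cLh\Lambda_p/\ell^{3/2}$. So the range of step-sizes in the second claim lies in $[h_*,h_0]$. On that interval $\tau_{\rm mix}\ge se^{c_0h\lambda}\ge e^{c_0h\lambda/2}$. ∎

### 3.2 The upper bound

We use the following conductance bound.

**Lemma 3** (Lovász and Simonovits [LS93]). *After $k$ steps from an $M$-warm start, a lazy reversible chain is within total variation distance $Mv+M(1-\Phi_v^2/2)^k$ of $\mu$, for every $0<v<1/2$.*

The acceptance rate is controlled by the next lemma, which is proved in Section 5.

**Lemma 4.** *In the setting of Theorem 2 with $L=1$, there are a threshold $G\in[1,\infty]$ and a set $\mathcal B$ with*
$$\mu(\mathcal B)\le40e^{-q},\qquad\mu(|\nabla f|>G/2)\le2^{-10}s\min\{1,\psi G\}, \tag{4}$$
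*such that the proposal is accepted with probability at least $3/4$ from every $x\notin\mathcal B$ with $|\nabla f(x)|\le G$.*

The conductance argument of [WSC22, CG23] needs the whole exceptional set to have probability $O(s\psi\sqrt h)$. The large-gradient set in (4) can be much bigger. We pay only for a thin shell around it, and this is what gives the sharp exponent.

*Proof of Theorem 2.* Take $L=1$ and $D=\sqrt h/4$. Since $s\psi D\ge e^{-\ell}q^{-7/2}/4$, we have $\mu(\mathcal B)\le s\psi D/256$ for large $K$.

Fix a set $A$ with $s/2<\mu(A)\le1/2$, and let
$$S_1=\{x\in A:\mathcal T_x(A^c)<\tfrac18\},\qquad S_2=\{x\in A^c:\mathcal T_x(A)<\tfrac18\},\qquad S_3=(S_1\cup S_2)^c.$$
If $\mu(S_1)\le\mu(A)/2$ or $\mu(S_2)\le\mu(A^c)/2$, then $Q(A,A^c)\ge\mu(A)/16$. Assume that neither holds.

Suppose that $x\in S_1$ and $y\in S_2$ both have acceptance probability at least $3/4$. By Pinsker's inequality,
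$$\tfrac34\le d_{\rm TV}(\mathcal T_x,\mathcal T_y)\le\tfrac12+d_{\rm TV}(\mathcal P_x,\mathcal P_y)\le\tfrac12+|x-y|/\sqrt h .$$
Hence $|x-y|\ge D$.

If $G<\infty$, the interval $(G/2,G]$ contains at least $G/(4D)$ disjoint intervals $(t,t+D]$. By (4), one of them satisfies
$$\mu(t<|\nabla f|\le t+D)\le s\psi D/256 .$$
If $G=\infty$, take $t=\infty$, so that this shell is empty. Put
$$A_1=(S_1\setminus\mathcal B)\cap\{|\nabla f|\le t\},\qquad A_2=(S_2\setminus\mathcal B)\cup\{|\nabla f|>t+D\}.$$
These sets are at distance at least $D$. For points of $A_2$ with $|\nabla f|>t+D$, this holds because $|\nabla f|$ is $1$-Lipschitz. For the other points, it follows from Lemma 4 and the preceding paragraph.

By (4), $\mu(A_1)\ge\mu(A)/4$ and $\mu(A_2)\ge1/8$. The complement of $A_1\cup A_2$ is covered by $S_3$, $\mathcal B$ and the shell. Isoperimetry therefore gives
$$\mu(S_3)\ge\frac{\psi D\mu(A)}{32}-\frac{s\psi D}{128}\ge\frac{\psi D\mu(A)}{64}.$$
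Reversibility gives $Q(A,A^c)\ge\mu(S_3)/16$. Thus $\Phi_{s/2}\ge c\psi\sqrt h$, and Lemma 3 yields $\tau_{\rm mix}\le C\kappa\ell/h$. ∎

## 4 Analysis of the hard target

### 4.1 Proof of Lemma 1

**Smoothness.** Let $\phi(u,x)=-\log(1+a(u)\sin\omega x)$, for scalar $x$. We have $0\le a\le1/\lambda\le1/4$, $|a'|\le C\lambda^{-3/2}$ and $|a''|\le C\lambda^{-2}$. Differentiation gives
$$\phi_u=-\frac{a'\sin\omega x}{1+a\sin\omega x},\qquad \phi_{xx}=\frac{\lambda a\,(a+\sin\omega x)}{(1+a\sin\omega x)^2},\qquad|\phi_{ux}|\le\frac C\lambda,\qquad|\phi_{uu}|\le\frac C{\lambda^2}.$$
The Hessian of $\sum_i\phi(u,x_i)$ thus has a bounded diagonal block in $x$. Its mixed column has norm at most $C\sqrt n/\lambda=C$, and its $uu$ entry is at most $Cn/\lambda^2=C$ in absolute value. Also $|(\log\rho)'|\le1/\sigma$ and $0\le-(\log\rho)''\le1/(2\sigma^2)$. This proves (a).

**Isoperimetry.** Bobkov and Houdré [BH97] prove that, in every dimension, each set $A$ has boundary measure under $\rho^{\otimes d}$ at least
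$$\frac1{2\sqrt6}\cdot\inf\frac{\rho}{\min\{H,1-H\}}\cdot\min\{\rho^{\otimes d}(A),\rho^{\otimes d}(A^c)\}.$$
The infimum equals $1/(2\sigma)$. Integrating over the neighborhoods of $S_1$ shows that $\rho^{\otimes d}$ has Cheeger coefficient at least $c/\sigma$. Taking the image under a $C$-Lipschitz map divides the coefficient by at most $C$. It therefore suffices to write $\mu$ as such an image.

Keep the first coordinate $u$, and transport each other coordinate monotonically given $u$. For the Gaussian coordinates, the derivative of the transport is at most $C/\sigma$, because the Gaussian Mills ratio is bounded on $[0,\infty)$.

For an $x$-coordinate, the transport $z\mapsto x(u,z)$ solves
$$H(x)+a(u)I(x)=H(z),\qquad I(x)=\int_{-\infty}^x\rho(t)\sin\omega t\,dt=-\int_x^\infty\rho(t)\sin\omega t\,dt.$$
Integrating by parts over the tail on which $\rho$ is monotone gives $|I(x)|\le2\rho(x)/\omega$. Moreover $H(z)\le(1+a)H(x)$ and $1-H(z)\le(1+a)(1-H(x))$, so $\rho(z)\le(1+a)^2\rho(x)$. Therefore
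$$\frac{\partial x}{\partial z}=\frac{\rho(z)}{\rho(x)(1+a\sin\omega x)}\le3,\qquad\Big|\frac{\partial x}{\partial u}\Big|=\frac{|a'I(x)|}{\rho(x)(1+a\sin\omega x)}\le\frac C{\lambda^2}.$$
The full Jacobian is a bounded diagonal matrix plus one column of norm at most $C/\lambda$. This proves (b).

**Trace.** All terms of $\Delta f$ other than $\sum_i\phi_{xx}(u,x_i)$ contribute at most $C(m+\lambda^2/\sigma^2)$ in absolute value. That sum vanishes outside $\mathcal W$ and is always bounded by $C\lambda^2$. Given $u$, its terms are independent and bounded, with mean
$$\lambda a\int\rho(x)\,\frac{a+\sin\omega x}{1+a\sin\omega x}\,dx=\lambda a^2\int\rho(x)\,\frac{\cos^2\omega x}{1+a\sin\omega x}\,dx\in\Big[0,\frac2\lambda\Big].$$
Here we used $\int\rho(x)\sin\omega x\,dx=0$. By Hoeffding's inequality, the conditional $L^p$ norm of the sum is at most $2\lambda+C\sqrt p\,\lambda$. Integrating over $u$ proves (c).

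**Mass of the wall.** Since $\rho\le(1-H)/\sigma$,
$$1-H(u_0-v)\le16s\,e^{v/\sigma}\qquad\text{for }v\ge0. \tag{5}$$
If $\omega\le\sigma$, it follows that $\rho\le16e^2s/\sigma$ on $[u_0-2\omega,u_0+2\omega]$. This proves (d). ∎

### 4.2 Proof of Lemma 2

Let $(Y_k)$ be the stationary lazy chain, and let $S'=\{u>u_0-\sigma\}$. By (5) and $s\le1/128$, we have $\mu(S')\le e\mu(S)<3/8$.

By linearity, the distance to $\mu$ after $k$ steps from $\mu_0$ is $8\epsilon$ times the distance after $k$ steps from $\mu(\cdot\mid S)$. It therefore exceeds $\epsilon$ whenever
$$\mathbb P(Y_0\in S,\ Y_k\notin S')\le\mu(S)/2 . \tag{6}$$

**Small step-sizes.** Let $\varphi$ equal $1$ on $S$, equal $0$ outside $S'$, and be linear in $u$ in between. The spectral theorem, with $1-z^k\le k(1-z)$ on $[0,1]$, bounds the left side of (6) by
$$\mathbb E(\varphi(Y_k)-\varphi(Y_0))^2\le k\,\mathbb E(\varphi(Y_1)-\varphi(Y_0))^2.$$
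The last increment vanishes unless one endpoint lies in $S'$, and a rejection only reduces it. By reversibility,
$$\mathbb E(\varphi(Y_1)-\varphi(Y_0))^2\le\frac2{\sigma^2}\,\mathbb E_\mu\big[\mathbf 1_{S'}\big(2h+h^2(\partial_uf)^2\big)\big].$$
Given $u$, the variables $\phi_u(u,x_i)$ are independent, centered and bounded by $C\lambda^{-3/2}$. Hence $\mathbb E[(\partial_uf)^2\mid u]\le C$. For $h\le1$, the left side of (6) is thus at most $Ckh\mu(S)/\sigma^2$. This proves (a).

For the other two parts, bound the left side of (6) by $kQ(S,S^c)$. This gives
$$\tau_{\rm mix}\ge8s/Q(S,S^c). \tag{7}$$
For a density $\nu$ with its own MALA proposal $\mathcal P$, define the Hellinger affinity
$$\beta(\nu)=\iint\sqrt{\nu(x)\mathcal P(x,x')\,\nu(x')\mathcal P(x',x)}\,dx\,dx'\le1 .$$
It is multiplicative over product densities, and its integrand dominates the integrand in (1).

**Large step-sizes.** For $\nu=\gamma$, use the coordinates $z_\pm=(x\pm x')/\sqrt2$. The integrand becomes
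$$\frac1{\pi\sqrt{8h}}\exp\Big(-\frac{2+h}8z_+^2-\frac{4-2h+h^2}{8h}z_-^2\Big),$$
so $\beta(\gamma)=(1+h^3/8)^{-1/2}$. Hence $Q(S,S^c)\le(1+h^3/8)^{-m/2}$. With (7), this proves (c) for any fixed $h_0$.

**Intermediate step-sizes.** We have $|\partial_uf|\le C\omega$ everywhere. Fix $h_0<1$ such that $h_0|\partial_uf|\le\omega/2$. For $h\le h_0$, the proposals that change $u$ by more than $\omega$ contribute at most $2e^{-\lambda/(16h)}$ to $Q(S,S^c)$.

Every other move from $S$ to $S^c$ has both endpoints in $\{|u-u_0|\le\omega\}$. On this set, $\mu$ and its gradient agree with those of $\rho\otimes\nu^{\otimes n}\otimes\gamma^{\otimes m}$, where
$$\nu(x)=e^{-U(x)}=\rho(x)(1+\lambda^{-1}\sin\omega x).$$
Therefore
$$Q(S,S^c)\le2e^{-\lambda/(16h)}+\beta(\nu)^n. \tag{8}$$

To bound $\beta(\nu)$, draw $x\sim\nu$ and set $x'=x-hU'(x)+\sqrt{2h}\,\xi$, with $\xi$ an independent standard Gaussian. Note that $|U'|\le2$. Let $P$ be the density of $(x,x')$ and $\tilde P$ the density of $(x',x)$. Consider the antisymmetric statistic
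$$T=(x'-x)(\cos\omega x+\cos\omega x').$$
By Cauchy–Schwarz,
$$(2\,\mathbb ET)^2=\Big(\int T\,(\sqrt P+\sqrt{\tilde P})(\sqrt P-\sqrt{\tilde P})\Big)^2\le8\,\mathbb ET^2\,(1-\beta(\nu)). \tag{9}$$
We have $\mathbb ET^2\le4(2h+4h^2)\le24h$.

We now bound $\mathbb ET$ from below. Integration by parts gives
$$\mathbb E[(x'-x)\cos\omega x]=h\omega\,\mathbb E\sin\omega x=\frac h\omega\int\rho(x)\sin^2\omega x\,dx\ge\frac h{4\omega}.$$
The last step uses $|\int\rho(x)\cos2\omega x\,dx|\le\frac1{2\omega}\int|\rho'|\le\frac12$. For the other half of $T$, Gaussian integration gives
$$\big|\mathbb E[(x'-x)e^{i\omega x'}\mid x]\big|=|-hU'(x)+2ih\omega|\,e^{-h\lambda}\le3h\omega e^{-h\lambda}\le\frac h{8\omega},$$
because $e^{-h\lambda}\le1/(24\lambda)$.

Thus $\mathbb ET\ge h/(8\omega)$, and (9) gives $1-\beta(\nu)\ge h/(3072\lambda)$. Since $n=\lambda^2$, inequality (8) yields $Q(S,S^c)\le3e^{-h\lambda/3072}$. With (7), this proves (b). ∎

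## 5 Acceptance rate control

In this section and the next, $L=1$ and $\mu\in\mathcal F_p(1,r,\kappa^{-1/2})\subset\mathcal F_1(1,r,\kappa^{-1/2})$. The constants $c$ and $C$ do not depend on $K$, which is chosen last.

### 5.1 Intermediate concentration results

**Lemma 5.**

*(a) For every real $k\ge1$, $\ \|\nabla f\|_{2k}^2\le\|(\Delta f)_+\|_k+2(k-1)$.*

*(b) $d\le16r\kappa\le e^\ell$.*

*(c) If $f$ is convex, then $\|\nabla f\|_{2q}\le Cq\sqrt r$.*

Part (a) adapts Lemma 4 of [CG23]. Part (c) uses the Brascamp–Lieb argument for gradient concentration from [LST20].

**Lemma 6.**

*(a) If $\varphi$ is $1$-Lipschitz and $k\ge2$, then $\|\varphi(X_t)-\varphi(X_0)\|_k\le C\sqrt{kt}$.*

*(b) Let $V$ and $W$ be vector fields, with $V$ of class $C^2$ and $2$-Lipschitz. Then*
$$\big\|\langle W(X_t)-W(X_0),V(X_t)-V(X_0)\rangle\big\|_q\le C\|W\|_{2q}\big(t\|\Delta V\|_{2q}+t\|\nabla f\|_{2q}+\sqrt{qt}\big).$$

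Part (a) is the forward–backward martingale estimate of Lyons and Zheng [LZ88].

For $\eta>0$, define a smoothing of $f$ and its remainder by
$$f_\eta(x)=\int_0^\infty e^{-v}\,\mathbb Ef\big(x+\sqrt{2\eta v}\,\xi\big)\,dv,\qquad g_\eta=f-f_\eta,\qquad\xi\sim\mathcal N(0,\mathbb I_d).$$
The next two lemmas are the main new step in the upper bound. They turn a one-sided bound on the signed trace into control of the gradient.

**Lemma 7.** *Suppose that $q^2\le k\le R$ and $\|(\Delta f)_+\|_k\le R$. Put $F=R/\sqrt k$. Then*
$$\|\nabla g_\eta\|_{2q}\le C\sqrt\eta\,F\qquad\text{for }\ \frac1F\le\eta\le\frac k{100R}.$$

**Lemma 8.** *Under the assumptions of Lemma 7, for all $t\le1/F$,*
$$\|\nabla f(X_t)-\nabla f(X_0)\|_{2q}^2\le CF\log^2R .$$

### 5.2 Proof of Lemma 4

We first choose a threshold $G$ that satisfies the second inequality in (4) and
$$\sup_{t\le h}\big\|(\nabla f(X_t)-\nabla f(X_0))\,\mathbf 1\{|\nabla f(X_0)|\le2G\}\big\|_{2q}^2\le Cq^4\Lambda. \tag{10}$$

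**Log-concave targets, with $\Lambda=\sqrt r$.** Take $G=\infty$. Convexity and smoothness give
$$|\nabla f(y)-\nabla f(x)|^2\le\langle\nabla f(y)-\nabla f(x),y-x\rangle.$$
Apply Lemma 6(b) with $W=\nabla f$ and $V(x)=x$. By Lemma 5(c) and $t\le r^{-1/2}$, the left side of (10) is at most $Cq^2\sqrt r$.

In the remaining three cases, $\Lambda=\Lambda_p$.

**Case 1: $p<q^2$ and $\Gamma_p<\sqrt{r\kappa}$.** If $r\ge\kappa$, we would have $\Gamma_p\ge\sqrt{r\kappa}$. So $r<\kappa$, and hence $\Gamma_p<\kappa$. Take $G^2=12\cdot2^{10}p\,\Gamma_p$. Lemma 5(a) and Markov's inequality give
$$\mu(|\nabla f|>G/2)\le\Big(\frac{12pr}{G^2}\Big)^p\le2^{-10}\Big(\frac r{\Gamma_p}\Big)^p=2^{-10}s\sqrt{\Gamma_p/\kappa}\le2^{-10}s\min\{1,\psi G\}.$$
On the event in (10),
$$|\nabla f(X_t)-\nabla f(X_0)|\le4G+\big||\nabla f(X_t)|-|\nabla f(X_0)|\big|.$$
Since $\Lambda\ge\Gamma_p/\sqrt p$, we have $G^2\le Cq^3\Lambda$. Lemma 6(a) now gives (10).

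**Case 2: $\Lambda\ge\sqrt{r\kappa}/q$.** Take $G=\infty$. By Lemma 5(b), $\Delta f\le16r\kappa$ everywhere. Apply Lemma 8 with $k=R=16q^2r\kappa$. Then $F\le4q^2\Lambda$. For large $K$ we also have $h\le1/F$ and $\log R\le q$, so (10) follows.

**Case 3: neither of the above.** If $p<q^2$ and $\Gamma_p\ge\sqrt{r\kappa}$, we would be in Case 2. So $p\ge q^2$. For finite $p$ we then have $\Gamma_p\ge r/e$, and hence
$$\Lambda\ge\max\{\sqrt r,\ r/(e\sqrt p)\}.$$
This also holds for $p=\infty$. Take $G=\infty$, and apply Lemma 8 with $R=q^2r$ and $k=\min\{p,R\}$. Then $F=\max\{\sqrt R,R/\sqrt p\}\le eq^2\Lambda$, and (10) follows as in Case 2.

**From gradient increments to acceptance.** We compare the proposal with the diffusion, as in [CLA+21] and [Qin26]. Put $\delta_t=\nabla f(X_t)-\nabla f(X_0)$ and
$$\mathcal E=\int_0^h|\delta_t|^2dt,\qquad N=\frac1{\sqrt2}\int_0^h\langle\delta_t,dB_t\rangle,\qquad Z=e^{N-\mathcal E/4}.$$
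The drifts grow at most linearly, so Girsanov's theorem applies. Reweighting by $Z$ freezes the drift at $-\nabla f(X_0)$. Thus $\mu(dx)\mathcal P_x(dy)$ has density
$$z(x,y)=\mathbb E[Z\mid X_0=x,\ X_h=y]$$
with respect to the law of $(X_0,X_h)$, which is symmetric.

Let $\tilde Z$ be the same functional as $Z$, evaluated on the reversed path. For $\mu$-almost every $x$, the acceptance probability from $x$ equals
$$\mathbb E\big[\min\{z(X_0,X_h),z(X_h,X_0)\}\mid X_0=x\big]\ \ge\ \mathbb E\big[\min\{Z,\tilde Z\}\mid X_0=x\big]. \tag{11}$$

For large $K$, each of the following events has probability at most $e^{-q}$.

- The event $\{\mathcal E>q^{-2},\ |\nabla f(X_0)|\le2G\}$. Indeed, (10) bounds the $L^q$ norm of $\mathcal E\,\mathbf 1\{|\nabla f(X_0)|\le2G\}$ by $Cq^4\Lambda h=Cq^{-3}$.
- The event $\{\mathcal E\le q^{-2},\ Z<e^{-1/8}\}$. On it, $N<-1/16$, while the quadratic variation of $N$ is at most $q^{-2}/2$. The exponential martingale inequality bounds its probability by $e^{-q^2/256}$.
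- The event $\{|\nabla f(X_0)|\le G,\ |\nabla f(X_h)|>2G\}$. This follows from Lemma 6(a), since $G\ge1$ and $h\le q^{-7}$.

Adding the time reversals of the first two events, we obtain
$$\mathbb P\big(\min\{Z,\tilde Z\}<e^{-1/8},\ |\nabla f(X_0)|\le G\big)\le5e^{-q}.$$
Let $\mathcal B$ be the set of $x$ for which this event has conditional probability above $1/8$ given $X_0=x$, together with the null set excluded in (11). Then $\mu(\mathcal B)\le40e^{-q}$. For $x\notin\mathcal B$ with $|\nabla f(x)|\le G$, the right side of (11) is at least $\frac78e^{-1/8}>\frac34$. ∎

## 6 Proof of results in Section 5.1

We use the Burkholder–Davis–Gundy (BDG) inequality in the following form [Dav76]: a continuous martingale $N$ started at zero satisfies $\|N\|_k\le C\sqrt k\,\|\langle N\rangle^{1/2}\|_k$ for $k\ge2$.

*Proof of Lemma 5.* Integration by parts gives
$$\mathbb E|\nabla f|^{2k}=\mathbb E\operatorname{div}\big(|\nabla f|^{2k-2}\nabla f\big)\le\mathbb E\big[|\nabla f|^{2k-2}\big((\Delta f)_++2(k-1)\big)\big].$$
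Hölder's inequality proves (a).

For (b), integration by parts and the Poincaré inequality give
$$d=\mathbb E\langle X_0-\mathbb EX_0,\nabla f(X_0)\rangle\le\sqrt{16\kappa d}\,\sqrt r.$$
Also $16r\kappa\le e^\ell$, because $s\le1/128$.

For (c), suppose first that $\nabla^2f\succ0$. The Brascamp–Lieb inequality [BL76] states that $\operatorname{Var}_\mu g\le\mathbb E\langle\nabla g,(\nabla^2f)^{-1}\nabla g\rangle$. With $g=\varphi\circ\nabla f$, it gives
$$\operatorname{Var}\varphi(\nabla f)\le\mathbb E|(\nabla\varphi)(\nabla f)|^2 .$$
So the law of $\nabla f$ has Poincaré constant at most $1$, and $\|\nabla f\|_{2q}\le\|\nabla f\|_2+Cq$. For a general convex $f$, apply this argument to $f+\varepsilon|x|^2/2$, where the constant is $1+\varepsilon$, and let $\varepsilon\to0$. ∎

*Proof of Lemma 6.* For (a), mollification lets us assume that $\varphi$ is smooth. Apply Itô's formula to the path on $[0,t]$ and to its reversal. The two drift integrals coincide, so subtracting gives
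$$\varphi(X_t)-\varphi(X_0)=(N-\tilde N)/2 .$$
Each of $N$ and $\tilde N$ is the terminal value of a martingale with quadratic variation at most $2t$. BDG proves (a).

For (b), the inner product is the sum of $A=-\langle W(X_0),V(X_t)-V(X_0)\rangle$ and its time reversal. Its $L^q$ norm is thus at most $2\|A\|_q$. With $\mathrm DV$ the Jacobian of $V$, Itô's formula gives
$$V(X_t)-V(X_0)=\int_0^t(\Delta V-\mathrm DV\,\nabla f)(X_v)\,dv+\sqrt2\int_0^t\mathrm DV(X_v)\,dB_v .$$
Hölder's inequality bounds the drift part of $A$. The martingale part of $A$ has quadratic variation at most $8t|W(X_0)|^2$, and BDG bounds it. ∎

*Proof of Lemma 7.* Write $g=g_\eta$. The function $f_\eta$ is an average of translates of $f$, so $\|\nabla^2f_\eta\|_{\rm op}\le1$ and $\|\nabla^2g\|_{\rm op}\le2$. The heat equation and an integration by parts in $v$ give
$$\Delta f_\eta=-g/\eta,\qquad\Delta g=\Delta f+g/\eta . \tag{12}$$
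In particular $|g|\le\eta d$. The nonnegative function $g+\eta d$ has a $2$-Lipschitz gradient, so
$$|\nabla g|^2\le4(g+\eta d)\le8\eta d. \tag{13}$$
Jensen's inequality gives $\int e^{-f_\eta}\le\int e^{-f}$, that is, $\mathbb E_\mu e^g\le1$. Consequently $\|g_+\|_{2q}\le2q$.

The idea of the proof is that a large $|\nabla g|$ produces Gaussian fluctuations along the diffusion, and (12) turns these into large positive values of $\Delta f$.

Apply Itô's formula to $e^{-t/\eta}g(X_t)$, use (12), and let $t\to\infty$. Since $g$ is bounded, we get
$$-\sqrt2\int_0^\infty e^{-t/\eta}\langle\nabla g(X_t),dB_t\rangle=g(X_0)+\int_0^\infty e^{-t/\eta}\big(\Delta f-\langle\nabla g,\nabla f\rangle\big)(X_t)\,dt .$$
Put $w_t=|\nabla g(X_t)|$. By Lévy's characterization, $-\langle\nabla g(X_t),dB_t\rangle=w_t\,db_t$ for a scalar Brownian motion $b$ independent of $X_0$. (Use a fixed direction where $\nabla g$ vanishes.) The variable
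$$\zeta=\sqrt{2/\eta}\int_0^\infty e^{-t/\eta}\,db_t$$
is standard Gaussian and independent of $X_0$. Writing $w_t=w_0+(w_t-w_0)$, we obtain
$$\sqrt\eta\,w_0\,\zeta\le g(X_0)+w_0A_1+A_2, \tag{14}$$
where
$$A_1=\int_0^\infty e^{-t/\eta}|\nabla f(X_t)|\,dt,$$
$$A_2=\int_0^\infty e^{-t/\eta}\Big[(\Delta f)_+(X_t)+|w_t-w_0|\,|\nabla f(X_t)|\Big]dt+\sqrt2\,\Big|\int_0^\infty e^{-t/\eta}(w_t-w_0)\,db_t\Big| .$$

Lemma 5(a) gives $\|\nabla f\|_{2k}\le\sqrt{3R}$, and Lemma 6(a) gives $\|w_t-w_0\|_{2k}\le C\sqrt{kt}$. By the Minkowski, Hölder and BDG inequalities,
$$\|A_1\|_k\le\eta\sqrt{3R},\qquad\|A_2\|_k\le\eta R+C\eta^{3/2}\sqrt{kR}+C\eta k\le C\eta R .$$
The event $\mathcal G=\{A_i\le e\|A_i\|_k\text{ for }i=1,2\}$ has probability at least $1-2e^{-k}$. Hence the set
$$\Omega=\{x:\ \mathbb P(\mathcal G^c\mid X_0=x)<e^{-2k/3}\}$$
satisfies $\mu(\Omega^c)\le2e^{-k/3}$.

Since $k\ge q^2$ is large, $\mathbb P(\zeta\ge\sqrt k\mid X_0)\ge e^{-2k/3}$. So for almost every $x\in\Omega$, the events $\mathcal G$ and $\{\zeta\ge\sqrt k\}$ occur together with positive conditional probability. Evaluating (14) on their intersection gives the deterministic inequality
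$$\sqrt{\eta k}\,|\nabla g(x)|\le g_+(x)+e\eta\sqrt{3R}\,|\nabla g(x)|+C\eta R .$$
The condition $\eta\le k/(100R)$ implies $e\eta\sqrt{3R}\le\frac12\sqrt{\eta k}$, so the middle term can be absorbed on the left. Using (13) on $\Omega^c$, we conclude that
$$\|\nabla g\|_{2q}\le\frac{C(q+\eta R)}{\sqrt{\eta k}}+\sqrt{8\eta d}\,\big(2e^{-k/3}\big)^{1/(2q)} .$$
The first term is at most $C\sqrt\eta F$, because $\eta R\ge R/F=\sqrt k\ge q$. By Lemma 5(b), the second is at most $C\sqrt\eta\,e^{\ell/2-q/6}\le C\sqrt\eta$. ∎

*Proof of Lemma 8.* Note that $F\ge\sqrt R\ge q$. We use a dyadic decomposition of Littlewood–Paley type. Let $\eta_j=2^{-j}k/(100R)$. Since $\eta_0F=\sqrt k/100\ge1$, there is an integer $0\le J\le\log_2R$ with $1/F\le\eta_J<2/F$. Write
$$\nabla f=\nabla g_{\eta_J}+\sum_{j=0}^JV_j,\qquad V_0=\nabla f_{\eta_0},\qquad V_j=\nabla f_{\eta_j}-\nabla f_{\eta_{j-1}}\quad(j\ge1).$$

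Each $V_j$ is $2$-Lipschitz. It is also of class $C^2$, because $\nabla^2f_\eta$ is the convolution of the bounded function $\nabla^2f$ with a kernel whose gradient is integrable.

We have $V_0=\nabla f-\nabla g_{\eta_0}$, and $V_j=\nabla g_{\eta_{j-1}}-\nabla g_{\eta_j}$ for $j\ge1$. By (12), $\Delta\nabla f_\eta=-\nabla g_\eta/\eta$. Moreover $\|\nabla f\|_{2q}\le\sqrt{3R}\le C\sqrt{\eta_0}\,F$. Lemma 7 therefore gives, for every $0\le j\le J$,
$$\|V_j\|_{2q}\le C\sqrt{\eta_j}\,F,\qquad\|\Delta V_j\|_{2q}+\|\nabla f\|_{2q}\le CF/\sqrt{\eta_j}.$$

Apply Lemma 6(b) with $V=W=V_j$. For $t\le1/F$,
$$\|V_j(X_t)-V_j(X_0)\|_{2q}^2\le CtF^2+C\sqrt{qt}\,F\le CF .$$
The remainder satisfies $\|\nabla g_{\eta_J}\|_{2q}^2\le CF$ by Lemma 7. The triangle inequality over the $J+2$ terms completes the proof. ∎

## References

[BH97] S. G. Bobkov and C. Houdré. Isoperimetric constants for product probability measures. *Annals of Probability* 25, 1997.

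[BL76] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 1976.

[CG23] Y. Chen and K. Gatmiry. A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. arXiv:2304.04095, 2023.

[CLA+21] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.

[Dav76] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Mathematical Journal* 43, 1976.

[DK26] A. S. Dalalyan and A. Karagulyan. Improved guarantees for Langevin Monte Carlo with average smoothness. arXiv:2605.31413, 2026.

[FMZ22] Y. Freund, Y.-A. Ma and T. Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. *JMLR* 23, 2022.

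[GM83] M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. *American Journal of Mathematics* 105, 1983.

[GYH+26] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

[LS93] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4, 1993.

[LST20] Y. T. Lee, R. Shen and K. Tian. Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. *COLT*, 2020.

[LST21] Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021.

[LZ88] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[Qin26] Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.

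[WSC22] K. Wu, S. Schmidler and Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR* 23, 2022.

[XZ26] Y. Xin and Z. Zhang. Active-trace complexity bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2608.13467, 2026.
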